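# On Estimating the Variance of the LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Osborne, Presnell and Turlach (2000) proposed a sandwich formula for the covariance matrix of the LASSO. We ask how much of this matrix any method can learn from the data, when the design and the tuning parameter are fixed and the errors are independent and normal with known variance. For designs of full column rank the sandwich formula is conservative in expectation, but it differs from the least squares covariance by a matrix of rank at most one. Individual variances cannot in general be estimated consistently. We show that their sum can. For every design of large rank $d$ and every mean, an estimator based on $O(\log d)$ refits recovers the square root of the total variance of the fit with expected error $O(\sigma\sqrt d\,\log\log d/\log d)$. We also give a dimension-free bound, and show that the empirical distribution of the variances is estimable. For orthogonal designs with $m$ regressors and the worst penalty in $(0,\sigma\log m]$, the minimax error for the average variance has exact order $\sigma^2m^{-1/4}(\log m)^{-5/2}$. The optimal rate for general designs remains open.

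KEY WORDS AND PHRASES. Analytic Continuation, Bootstrap, Degrees of Freedom, Minimax Rate, Penalised Regression, Standard Errors.

## 1 Introduction

Let $X$ be a fixed $n\times m$ matrix of rank $d$, and suppose that $y=\mu+\sigma\varepsilon$ with $\varepsilon\sim N(0,I_n)$. The mean $\mu\in\mathbb R^n$ is arbitrary and $\sigma$ is known. The LASSO estimate $\hat\beta$ of Tibshirani (1996) solves

$$\underset{\beta}{\text{minimise}}\quad \tfrac12\|y-X\beta\|^2\qquad\text{subject to}\quad\|\beta\|_1\le t,\tag{1.1}$$

or, in penalised form,

$$\underset{\beta}{\text{minimise}}\quad \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1.\tag{1.2}$$

Throughout, $t>0$ or $\lambda>0$ is chosen before $y$ is seen.

Tibshirani approximated the covariance matrix of $\hat\beta$ by that of a ridge estimator. Osborne *et al.* (2000) rejected this approximation. From the optimality conditions for (1.1), with $m\le n$, they obtained instead $\sigma^2S$, where

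$$S=(A+W)^{-1}A(A+W)^{-1},\qquad A=X^TX,\qquad W=\frac{X^Trr^TX}{t\,\|X^Tr\|_\infty},\tag{1.3}$$

and $r=y-X\hat\beta$. The two proposals gave very different answers on the same data, and the authors left the assessment of uncertainty as a subject for further study. Their disagreement raises a prior question: which features of the covariance matrix can be estimated at all?

Later work does not settle this for a general design. When $m$ is fixed, Knight and Fu (2000) give the limit law of $\hat\beta$, and Chatterjee and Lahiri (2011) give a modified bootstrap that is consistent at each fixed parameter. Pötscher and Leeb (2009) show that the law of a coefficient cannot be estimated consistently in a uniform sense. When $m$ grows with $n$, the bootstrap misjudges variances even for unpenalised estimators (El Karoui and Purdom, 2018), and exact descriptions of the LASSO rely on special designs, typically Gaussian ones (Miolane and Montanari, 2021). For an arbitrary design one can estimate the *risk* and the degrees of freedom (Stein, 1981; Tibshirani and Taylor, 2012; Bellec and Zhang, 2021). These estimates do not separate variance from squared bias, and we know of no method that does so consistently for all designs and means.

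In this paper we construct such a method. Independent replicates of $y$ would reveal the variance at once. By adding a little noise to $y$ we can manufacture replicates, but only highly correlated ones. The mean squared distance between their fits is a bounded analytic function of the correlation, whatever the dimension, and we continue this function to correlation zero.

Adding noise to assess an estimator goes back at least to Breiman (1992). The closest method known to us is the coupled bootstrap of Oliveira *et al.* (2021), which estimates the risk at an inflated noise level. Extrapolating simulated results is the idea behind SIMEX (Cook and Stefanski, 1994), although there the extrapolation is in the noise level, which we hold fixed. Polyanskiy *et al.* (2017) use bounded analytic functions in a different estimation problem.

Section 2 fixes notation and examines (1.3). Section 3 constructs the estimator, bounds its error and treats the distribution of the individual variances. Section 4 finds the minimax rate for orthogonal designs, and Section 5 compares the usual formulae in an example. Two calculations are deferred to the appendix.

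## 2 The fitted values and the sandwich formula

By rescaling we take $\sigma=1$. The fit $\hat\mu(y)=X\hat\beta$ is the same for all solutions. For both (1.1) and (1.2) it is a proximal map. Hence it is the gradient of a convex function and satisfies (Moreau, 1965)

$$\|\hat\mu(y)-\hat\mu(y')\|^2\le (y-y')^T\{\hat\mu(y)-\hat\mu(y')\}.\tag{2.1}$$

It depends on $y$ only through $Py$, where $P$ is the projection onto the column space of $X$. Thus $\hat\mu$ is 1-Lipschitz, and almost everywhere it has a symmetric Jacobian $J$ with $0\preceq J\preceq P$. For $a>0$ put

$$\Sigma_a=\operatorname{Cov}\,\hat\mu(\mu+\sqrt a\,\varepsilon),\qquad \mathrm{df}_a=E\operatorname{tr}J(\mu+\sqrt a\,\varepsilon).$$

Clearly $\mathrm{df}_a\le d$. Also, $\mathrm{df}_a$ is at most the expected number of non-zero coefficients when the error variance is $a$. Indeed, a Lipschitz function has zero derivative almost everywhere on its zero set. So, almost everywhere on the set where $\hat\mu$ lies in the span of certain columns, the range of $J$ lies in that span too.

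We use three standard facts about a standard normal vector $Z$ (see, e.g., Bakry *et al.*, 2014).

- Poincaré's inequality: $\operatorname{Var}h(Z)\le E\|\nabla h(Z)\|^2$.
- Stein's identity: $E\,Z^TG(Z)=E\operatorname{div}G(Z)$ for Lipschitz $G$.
- The Hermite expansion. Let $G$ be Lipschitz and vector-valued, and let $w_l$ be the squared norm of its component of degree $l$. Then $w_1=\|E\nabla G\|_F^2$, and

$$\sum_{l\ge1}w_l=\operatorname{tr}\operatorname{Cov}G(Z),\qquad \sum_{l\ge1}lw_l=E\|\nabla G(Z)\|_F^2.\tag{2.2}$$

Moreover, if $Z_1,Z_2$ are jointly normal and standard, with cross-covariance $\rho I$, then

$$\tfrac12E\|G(Z_1)-G(Z_2)\|^2=\sum_{l\ge1}w_l(1-\rho^l).\tag{2.3}$$

These facts already explain the behaviour of (1.3). We set $W=0$ when $X^Tr=0$.

**Theorem 2.1.** *Let $X$ have full column rank and let $\hat\beta$ solve (1.1). Then the following hold:*

*(a) $A^{-1}-S$ is non-negative definite of rank at most one, and $m-1\le\operatorname{tr}(XSX^T)\le m$.*

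*(b) $\operatorname{Cov}(\hat\beta)\preceq E\,S$.*

*Proof.* Suppose that $X^Tr\ne0$ and let $u=Pr/\|Pr\|$. Then $W=cX^Tuu^TX$ for some $c>0$. The Sherman–Morrison formula gives $X(A+W)^{-1}X^T=P-c(1+c)^{-1}uu^T$. Squaring,

$$XSX^T=P-\{1-(1+c)^{-2}\}uu^T.$$

If $X^Tr=0$, then $XSX^T=P$. This proves (a).

The projection $\hat\mu$ is constant on the ray $y+su$, $s\ge0$, so $Ju=0$ and $J^2\preceq P-uu^T$. Hence $J^2\preceq XSX^T$ in both cases. Poincaré's inequality gives $\Sigma_1\preceq EJ^2$, and (b) follows. □

The sandwich formula is therefore safe on average. However, it reports almost the total variance of least squares, no matter how severe the constraint.

**Remark 2.2:** No formula can be accurate entry by entry. If $X=I$ in (1.2), the variance of $\hat\beta_i$ is a non-constant function of $\mu_i$, and only $y_i$ carries information about it. The error of any estimate is then bounded away from zero in the worst case, however large $m$ is. This is the obstruction studied by Pötscher and Leeb (2009), and it leads us to collective features of $\Sigma_1$.

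## 3 Estimation for a general design

Let $B$ be a fixed matrix with $n$ columns and operator norm at most one. Put

$$g=B\hat\mu,\qquad V_a=\operatorname{tr}(B\Sigma_aB^T),\qquad V=V_1.$$

For $B=I$, the target $V$ is the total variance of the fit. If $X$ has full column rank and smallest singular value $s$, then $B=sA^{-1}X^T$ gives $V=s^2\sum_i\operatorname{Var}\hat\beta_i$. Deleting rows of $B$ restricts either sum to a prespecified group.

### 3.1 The estimator

Choose $0<\delta\le1$ and an integer $N\ge1$. Let $a=1+\delta$ and, for $j=1,\dots,N$,

$$x_j=\frac{\delta(N+j)}{2N},\qquad \rho_j=1-\frac{x_j}{a},\qquad c_j=(1-\rho_j^2)\prod_{i\ne j}\frac{\rho_i(1-\rho_i\rho_j)}{\rho_i-\rho_j}.\tag{3.1}$$

Draw independent standard normal vectors $\omega_{j0},\omega_{j1},\omega_{j2}$ and form

$$y_{ji}=y+\sqrt{\delta-x_j}\,\omega_{j0}+\sqrt{x_j}\,\omega_{ji},\qquad i=1,2.$$

The two vectors have mean $\mu$, covariance $aI$ and correlation $\rho_j$. We refit the LASSO to each of them, with the tuning parameter unchanged, and define

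$$\hat V=\sum_{j=1}^Nc_jh_j,\qquad h_j=\tfrac12\|g(y_{j1})-g(y_{j2})\|^2.\tag{3.2}$$

### 3.2 Error bounds

The statistic $\hat V$ aims at $V_a$ rather than $V$. The first lemma bounds the cost of this substitution. Write $v_{i,a}$ for the $i$th diagonal entry of $B\Sigma_aB^T$.

**Lemma 3.1.** *For $a=1+\delta$,*

$$\big(V_a^{1/2}-V^{1/2}\big)^2\le\sum_i\big(v_{i,a}^{1/2}-v_{i,1}^{1/2}\big)^2\le\min\{\delta^2d/4,\ \delta\,\mathrm{df}_a\}.$$

*Proof.* The first inequality is the triangle inequality. Let $e=\hat\mu(\mu+\sqrt a\,\varepsilon)-\hat\mu(\mu+\varepsilon)$. Since standard deviation is a seminorm, the sum is at most $E\|Be\|^2\le E\|e\|^2$. Now $\|e\|\le(\sqrt a-1)\|P\varepsilon\|$, which gives the bound $\delta^2d/4$. By (2.1) and Stein's identity we also have

$$E\|e\|^2\le(\sqrt a-1)E\,\varepsilon^Te=(\sqrt a-1)(\sqrt a\,\mathrm{df}_a-\mathrm{df}_1)\le\delta\,\mathrm{df}_a.\qquad\square$$

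The weights $c_j$ come from the classical recovery formula for bounded analytic functions (Osipenko, 1972). We include its short proof.

**Lemma 3.2.** *Let $f$ be analytic in the open unit disc, with $|f|\le M$. Let $\rho_1,\dots,\rho_N$ be any distinct points of $(0,1)$, and define $c_j$ from them by the last formula in (3.1). Then*

$$\Big|f(0)-\sum_jc_jf(\rho_j)\Big|\le M\prod_j\rho_j.$$

*For the particular points in (3.1), $\prod_j\rho_j\le e^{-N\delta/3}$ and $\sum_j|c_j|\le22^N/4$.*

*Proof.* Let $b(z)=\prod_j(\rho_j-z)/(1-\rho_jz)$. For $\max_j\rho_j<R<1$, the residue theorem gives

$$\frac1{2\pi i}\oint_{|z|=R}\frac{b(0)f(z)}{z\,b(z)}\,dz=f(0)-\sum_jc_jf(\rho_j).$$

As $R\to1$, $|b|$ tends to one uniformly on the contour. This proves the first claim.

For the points in (3.1), $\sum_jx_j\ge3N\delta/4$ and $a\le2$, so $\prod_j\rho_j\le e^{-3N\delta/8}$. Further, $1-\rho_i\rho_j\le2\delta/a$ and $|\rho_i-\rho_j|=\delta|i-j|/(2Na)$. Hence

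$$\sum_j|c_j|\le2\sum_j\frac{(4N)^{N-1}}{(j-1)!\,(N-j)!}=2\cdot8^{N-1}\frac{N^N}{N!}\le\frac{(8e)^N}4.\qquad\square$$

**Theorem 3.3.** *Consider (1.1) or (1.2), with any $X$ and $\mu$. If $k\ge\mathrm{df}_{1+\delta}$, then*

$$E|\hat V-V_{1+\delta}|\le4ke^{-N\delta/3}+22^N\sqrt k.\tag{3.3}$$

*Consequently, with $\hat V_+=\max(\hat V,0)$,*

$$E\big|\hat V_+^{1/2}-V^{1/2}\big|\le\min\{\tfrac12\delta\sqrt d,\ \sqrt{\delta k}\}+2\sqrt k\,e^{-N\delta/6}+5^Nk^{1/4}.\tag{3.4}$$

*Proof.* Let $w_l$ be the Hermite weights of $G(z)=g(\mu+\sqrt a\,z)$. Since $\|BJ\|_F^2\le\operatorname{tr}J$, (2.2) gives

$$V_a=\sum_{l\ge1}w_l\le\sum_{l\ge1}lw_l\le ak.$$

Thus $f(z)=\sum_{l\ge1}w_l(1-z^l)$ is analytic in the unit disc, with $|f|\le2V_a\le4k$ and $f(0)=V_a$. By (2.3), $Eh_j=f(\rho_j)$. Lemma 3.2 now yields

$$|E\hat V-V_a|\le4ke^{-N\delta/3}.$$

Each $y_{ji}$ is a $\sqrt a$-Lipschitz function of the standard normal vector $(\varepsilon,\omega_{j0},\omega_{j1},\omega_{j2})$. Hence $h_j^{1/2}$ has Lipschitz constant at most $\sqrt{2a}\le2$, and $\|\nabla h_j\|^2\le16h_j$. Also

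$$Eh_j\le(1-\rho_j)\sum_llw_l\le x_jk\le k.$$

Poincaré's inequality gives $\operatorname{Var}h_j\le16k$. The standard deviation of $\hat V$ is therefore at most $4\sqrt k\sum_j|c_j|\le22^N\sqrt k$, which proves (3.3).

Finally, $|\hat V_+^{1/2}-V_a^{1/2}|\le|\hat V-V_a|^{1/2}$. Jensen's inequality, (3.3) and Lemma 3.1 give (3.4). □

Let $\ell(k)=\log\log k/\log k$.

**Corollary 3.4 (Uniform consistency).** *There are absolute constants $C$ and $k_0$ with the following property. Given $k\ge k_0$, take $N=\lfloor\frac18\log k\rfloor$ and $\delta=6(\log N)/N$.*

*(a) If $k=d$, then $E|\hat V_+^{1/2}-V^{1/2}|\le C\sqrt d\,\ell(d)$ for every mean and tuning parameter.*

*(b) If $\mathrm{df}_{1+\delta}\le k$, then $E|\hat V_+^{1/2}-V^{1/2}|\le C\sqrt{k\,\ell(k)}$, whatever $n$ and $m$ may be.*

*(c) If $B=I$ and $k=d$, then $\hat V/V\to1$ in probability along any sequence of problems for which $d\to\infty$ and $\mathrm{df}_1/\{d\,\ell(d)\}\to\infty$.*

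*Proof.* For large $k$ we have $\delta\le1$ and $\delta=O(\ell(k))$. Also $e^{-N\delta/6}=1/N$ and $5^Nk^{1/4}\le k^{0.46}$. Parts (a) and (b) follow from (3.4). For (c), note that $V\ge\|EJ\|_F^2\ge\mathrm{df}_1^2/d$, and divide (a) by $V^{1/2}$. □

**Remark 3.5:** Part (c) covers fits that use a fixed fraction of the available degrees of freedom. Part (b) is intended for sparse fits. It gives relative consistency when $V$ is comparable to a growing bound $k$ on the expected model size at the inflated noise level.

**Remark 3.6:** The estimator needs $2N=O(\log k)$ refits. Averaging $\hat V$ over further draws preserves (3.3), by Jensen's inequality. The proofs use only the proximal properties listed in Section 2, so they apply equally to other convex penalties and constraints.

### 3.3 The distribution of the individual variances

Remark 2.2 shows that we cannot attach an accurate variance to each coefficient. We can nevertheless estimate their histogram. Let $B$ have $q\ge d$ rows, as it does in the two main examples above. Let $\Gamma$ be the empirical distribution of $v_{1,1},\dots,v_{q,1}\in[0,1]$, and let $\mathcal W_1$ denote the Wasserstein distance.

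The proof uses the Ornstein–Uhlenbeck semigroup

$$T_\zeta G(z)=E\,G\big(e^{-\zeta}z+\sqrt{1-e^{-2\zeta}}\,Z\big).$$

Like every symmetric diffusion semigroup, it extends for $p\ge1$ to an analytic family of contractions of $L^{2p}$ in the sector $|\arg\zeta|<\pi/(2p)$ (Stein, 1970, Chapter III).

**Theorem 3.7.** *For every $\alpha>0$ there is a $q_0$, depending only on $\alpha$, with the following property. For every $X$, every tuning parameter and every $B$ as above with $q\ge q_0$, there is an estimator $\hat\Gamma$ such that $E\,\mathcal W_1(\hat\Gamma,\Gamma)\le\alpha$ for all $\mu$.*

*Proof.* We first estimate $M_p=q^{-1}\sum_iv_{i,1}^p$ for a fixed integer $p\ge1$. Constants $C_p$ depend only on $p$. For $0<x\le\delta\le1$ define

$$u_i(z)=\operatorname{Var}g_i(z+\sqrt x\,Z),\qquad \hat F_x=q^{-1}\sum_iE_\omega\,u_i(y+\sqrt{\delta-x}\,\omega)^p,$$

where $\omega$ is standard normal. We have $u_i\le1$, and the map $z\mapsto(u_i(z)^{1/2})_{i\le q}$ is 1-Lipschitz by the seminorm argument of Lemma 3.1. So $\hat F_x$ is $2pq^{-1/2}$-Lipschitz in $y$, and its variance is at most $4p^2/q$.

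Let $G_i$ be the function $g_i(\mu+\sqrt a\,\cdot)$ minus its mean. If $e^{-2\zeta}=1-x/a$, then $E\hat F_x=F(\zeta)$, where

$$F(\zeta)=q^{-1}\sum_iE\big\{T_\zeta(G_i^2)-(T_\zeta G_i)^2\big\}^p.$$

Each $G_i$ is centred and $\sqrt2$-Lipschitz, so $\|G_i\|_{4p}\le C_p$ by Gaussian concentration. Hence $F$ is analytic and bounded by $C_p$ in the sector above.

For real $\zeta=R\ge1$, the expression in braces lies in $[0,2]$. Its $L^1$ distance from $v_{i,a}$ is at most $e^{-R}\|G_i^2\|_2+e^{-2R}\|G_i\|_2^2$. Together with Lemma 3.1 and $d\le q$, this gives

$$|F(R)-M_p|\le C_p(e^{-R}+\delta).$$

The map $\zeta\mapsto(R^p-\zeta^p)/(R^p+\zeta^p)$ takes the sector onto the unit disc and takes $R$ to $0$. It takes the values of $\zeta$ corresponding to $x_1,\dots,x_N$ to distinct points of $(0,\gamma]$, where $\gamma<1$ depends only on $(p,\delta,R)$. Lemma 3.2 supplies weights $c_j'$, depending only on $(p,\delta,R,N)$, for which $\hat M_p=\sum_jc_j'\hat F_{x_j}$ satisfies

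$$E|\hat M_p-M_p|\le C_p(\delta+e^{-R}+\gamma^N)+2pq^{-1/2}\sum_j|c_j'|.\tag{3.5}$$

This is made as small as we please by choosing $\delta$ and $R$, then $N$, and finally $q_0$.

By Bernstein approximation there are $p_0$ and $K$, depending only on $\alpha$, such that every 1-Lipschitz function on $[0,1]$ vanishing at zero is within $\alpha/4$ of a polynomial of degree at most $p_0$ with coefficients bounded by $K$. Choose $\hat\Gamma$ measurably to minimise $\sum_{p\le p_0}|\int v^p\,d\hat\Gamma-\hat M_p|$ among distributions on $[0,1]$. Since $\Gamma$ is a competitor,

$$\mathcal W_1(\hat\Gamma,\Gamma)\le\alpha/2+2K\sum_{p\le p_0}|\hat M_p-M_p|.$$

The theorem now follows from (3.5). □

## 4 The orthogonal design case

Let $X=I_m$ and $B=I_m$. Any design with orthonormal columns reduces to this case. For bounded $\lambda$, Stein's estimate of the average risk of (1.2) is a mean of bounded independent terms, so its error is $O(m^{-1/2})$. The average variance is harder to estimate. Define

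$$\mathcal R_m=\inf_{\tilde V}\sup_{\mu\in\mathbb R^m}\frac{E|\tilde V-V|}m,\qquad r_m=m^{-1/4}(\log m)^{-5/2},$$

where the infimum is over all estimators.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all large $m$:*

*(a) $\mathcal R_m\le Cr_m$ for problem (1.2) with any $0<\lambda\le\log m$.*

*(b) $\mathcal R_m\ge cr_m$ for problem (1.2) with some $\lambda=\lambda_m\in[1,2]$, and also for problem (1.1) with some $t=t_m$.*

Part (a) uses a Fourier cut-off, as in the estimation of linear functionals under convolution (Butucea and Comte, 2009). Part (b) uses two fuzzy hypotheses (Tsybakov, 2009, Chapter 2).

The solution of (1.2) applies the soft threshold function to each coordinate. Its derivative is $1-H$, where $H$ is the indicator of $[-\lambda,\lambda]$. Thus $V=\sum_iv(\mu_i)$ for a function $v$ with $0\le v\le1$. For scalar $G$, the Hermite expansion gives $E\,G'(Z_1)G'(Z_2)=\sum_llw_l\rho^{l-1}$. Integrating over $\rho$, we obtain

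$$v(u)=1-2EH(u+Z)+Q(u),\qquad Q(u)=\int_0^1E\,H(u+Z_1)H(u+Z_2)\,d\rho.\tag{4.1}$$

The function $Q$ is even and integrable. Write $\tilde Q(\xi)=\int Q(u)\cos(\xi u)\,du$. The following lemma is proved in the appendix.

**Lemma 4.2.** *For all $\xi$, $|\tilde Q(\xi)|\le2\lambda e^{-\xi^2/4}$. There are absolute constants $c,C,\xi_1>0$ such that*

$$|\tilde Q(\xi)|\le C\xi^{-4}e^{-\xi^2/4}\quad\text{if }\xi\ge1,$$

$$\tilde Q(\xi)\ge c\,\xi^{-4}e^{-\xi^2/4}\quad\text{if }\xi\ge\xi_1\text{ and }\cos(\lambda\xi)\le-\tfrac12.$$

*Proof of Theorem 4.1.* Put $\xi=\sqrt{\log m}$, so that $r_m=\xi^{-5}e^{-\xi^2/4}$.

(a): Take $\tilde V=\sum_i\phi(y_i)$, where

$$\phi(z)=1-2H(z)+\frac1\pi\int_0^\xi\tilde Q(s)e^{s^2/2}\cos(sz)\,ds.$$

Since $E\cos\{s(u+Z)\}=e^{-s^2/2}\cos(su)$, Fourier inversion and Lemma 4.2 give

$$|E\phi(u+Z)-v(u)|\le\frac1\pi\int_\xi^\infty|\tilde Q(s)|\,ds=O(r_m).$$

The same lemma gives $\sup|\phi|=O(1+\lambda+\xi^{-5}e^{\xi^2/4})=O(\sqrt m\,r_m)$. The terms of $\tilde V$ are independent, so the standard deviation of $\tilde V/m$ is also $O(r_m)$.

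(b): Choose $\lambda\in[1,2]$ with $\cos(\lambda\xi)=-1$, which is possible once $\xi\ge2\pi$. Define two priors by

$$\nu_0=N(0,\xi^2),\qquad d\nu_1(u)=\frac{1+\cos(\xi u)}{1+z_0}\,d\nu_0(u),\qquad z_0=e^{-\xi^4/2}.$$

Let $P_j$ be the law of $y$ when the $\mu_i$ are drawn independently from $\nu_j$.

We first show that $P_0$ and $P_1$ are close. Under $\nu_0$, the law of $\mu_i$ given $y_i$ is $N(\kappa y_i,\kappa)$, with $\kappa=\xi^2/(1+\xi^2)$. As $\kappa\xi^2\ge\xi^2-1$,

$$|E\{\cos(\xi\mu_i)\mid y_i\}|\le e^{-\kappa\xi^2/2}\le\sqrt{e/m}.\tag{4.2}$$

The ratio of the two marginal densities of $y_i$ is therefore $1+O(m^{-1/2})$, uniformly. It follows that the Kullback–Leibler divergence $K$ of $P_1$ from $P_0$ is $O(1)$. By Lemma 2.6 of Tsybakov (2009), $\int\min(dP_0,dP_1)\ge\frac12e^{-K}$, which is at least an absolute constant $c_0>0$.

We next separate the prior means $\theta_j=\int v\,d\nu_j$. By (4.1), (4.2) and Fourier inversion of the density of $\nu_0$,

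$$(1+z_0)(\theta_1-\theta_0)=\frac1{2\pi}\int\tilde Q(\xi+s)\,e^{-\xi^2s^2/2}\,ds+O(m^{-1/2}).$$

For $|s|\le\frac12$ we have $\cos\{\lambda(\xi+s)\}\le-\cos1<-\frac12$. By Lemma 4.2 the integrand is positive there, and the part $|s|\le1/\xi$ contributes at least a constant multiple of $r_m$. For $|s|>\frac12$ and $\xi\ge4$, the modulus of the integrand is at most

$$4\exp\big(-\tfrac14\xi^2+\tfrac12\xi|s|-\tfrac12\xi^2s^2\big)\le4\exp\big(-\tfrac14\xi^2-\tfrac14\xi^2s^2\big),$$

so this part contributes $o(r_m)$. Hence $\theta_1-\theta_0\ge c_1r_m$ for an absolute constant $c_1>0$.

Let $e_j$ be the prior expectation of $|V/m-\theta_j|$ under $\nu_j$. By independence, $e_j\le m^{-1/2}$. Every estimator satisfies

$$E_{P_0}|\tilde V/m-\theta_0|+E_{P_1}|\tilde V/m-\theta_1|\ge(\theta_1-\theta_0)\int\min(dP_0,dP_1).$$

Thus $2\mathcal R_m\ge c_0c_1r_m-e_0-e_1$, which proves the claim for (1.2). The appendix shows that for (1.1), with a suitable $t$ and the same $\theta_j$, we have $e_j=O(m^{-1/2}\log m)$. This is still $o(r_m)$, and the proof is complete. □

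**Remark 4.3:** For the worst design of rank $d$, the minimax error for $V/d$ now lies between constant multiples of $r_d$ and $\ell(d)$. The upper bound follows from Corollary 3.4(a) on truncating $\hat V$ to $[0,d]$. We have not closed this gap. The constants in Section 3 are also far too large for ordinary sample sizes, so that section establishes estimability rather than a procedure for routine use.

## 5 An example

Take (1.2) with $X=I_m$ and $\mu_i=\lambda$ for all $i$. Let $m\to\infty$ and then $\lambda\to\infty$, so that $\hat\beta_i$ behaves like $\max(\varepsilon_i,0)$. For $B=I$, the function in the proof of Theorem 3.3 satisfies

$$\frac{f(\rho)}m\to a\left\{\frac12-\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{2\pi}\right\}.$$

The true average variance is the value at $a=1$, $\rho=0$. The parametric bootstrap centred at $y$ reports the value at $a=2$, $\rho=\frac12$. The least squares formula for the selected variables follows the tangent at $a=1$, $\rho=1$ back to $\rho=0$. Tibshirani's formula assigns variance $(\hat\beta_i/y_i)^2$, which tends to zero. A bootstrap centred at $\hat\beta$ almost never crosses the threshold.

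| Method | Limit of the expected average variance |
|---|---|
| True value | $\frac12-\frac1{2\pi}=0.341$ |
| Sandwich formula (1.3), with $t=\lVert\hat\beta\rVert_1$ | $1$ |
| Least squares on the selected variables | $0.5$ |
| Parametric bootstrap centred at $y$ | $\frac23-\frac{\sqrt3}{2\pi}=0.391$ |
| Parametric bootstrap centred at $\hat\beta$ | $0$ |
| Tibshirani's ridge formula | $0$ |
| Estimator (3.2), tuned as in Corollary 3.4(a) | $\frac12-\frac1{2\pi}=0.341$ |

Table 5.1: Variance estimates when every mean lies at the threshold

Averaging over many coefficients thus repairs none of these five standard methods, even for an orthogonal design.

## A Calculations for the orthogonal design

*Proof of Lemma 4.2.* Write $Z_1=U+U'$ and $Z_2=U-U'$, where $U$ and $U'$ are independent and normal with variances $(1+\rho)/2$ and $(1-\rho)/2$. Then $H(u+Z_1)H(u+Z_2)$ is the indicator of $|u+U|\le\lambda-|U'|$. Hence

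$$\tilde Q(\xi)=\int_0^1e^{-(1+\rho)\xi^2/4}\,\frac2\xi\,E\sin\{\xi(\lambda-|U'|)_+\}\,d\rho.$$

The first bound follows from $|\sin x|\le|x|$. For $\xi\ge1$, the range $\rho\ge\frac12$ contributes at most $e^{-3\xi^2/8}$ in modulus.

For $\rho\le\frac12$, let $\psi_\rho$ be the density of $|U'|$. Two integrations by parts give

$$\int_0^\lambda\psi_\rho(z)\sin\{\xi(\lambda-z)\}\,dz=\frac{\psi_\rho(\lambda)-\psi_\rho(0)\cos(\lambda\xi)}\xi+O(\xi^{-2}).$$

The remainder is uniform in $\lambda$ and $\rho$, because the variance of $U'$ lies in $[\frac14,\frac12]$. The numerator is uniformly bounded. Since $\psi_\rho(0)\ge2/\sqrt\pi$, it exceeds $\frac12$ when $\cos(\lambda\xi)\le-\frac12$. Finally, $\int_0^{1/2}e^{-\rho\xi^2/4}d\rho$ has exact order $\xi^{-2}$. Both remaining bounds follow. □

*The constrained problem in Theorem 4.1(b).* Let $T(s)=\sum_i(|y_i|-s)_+$ and $t=E_{P_0}T(\lambda)$. Under either $P_j$ the summands of $T(\lambda)$ are independent, with fourth moments $O(\xi^4)$. The bound on the density ratio gives $E_{P_1}T(\lambda)-t=O(\xi\sqrt m)$. Thus $E\{T(\lambda)-t\}^4=O(m^2\xi^4)$ under both laws.

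The solution of (1.1) is soft thresholding at the level $\hat\lambda\ge0$ for which $T(\hat\lambda)=\min\{t,T(0)\}$. Let $D$ be the difference between the solutions of (1.1) and (1.2), and put $\Delta=|\hat\lambda-\lambda|$. Then

$$\|D\|_\infty\le\Delta,\qquad L:=\|D\|_1=|T(\hat\lambda)-T(\lambda)|\le|T(\lambda)-t|.$$

Let $\Omega$ be the event that $L<m/2$ and that at least $m/2$ of the $|y_i|$ exceed 3. Since $\lambda\le2$, each such coordinate has $|D_i|\ge\min(\Delta,1)$. On $\Omega$ we therefore have $\Delta\le2L/m$ and $\|D\|^2\le2L^2/m$.

Off $\Omega$ we use $\|D\|^2\le L^2$. The event $L\ge m/2$ contributes at most $4EL^4/m^2=O(\xi^4)$ to the expectation. The other condition fails with exponentially small probability, by Hoeffding's inequality, and so contributes $o(1)$ by the Cauchy–Schwarz inequality. Altogether $E\|D\|^2=O(\log^2m)$.

Both total variances are at most $m$. For each $\mu$ they therefore differ by at most $2\sqrt m\,\{E(\|D\|^2\mid\mu)\}^{1/2}$. Averaging over the prior and dividing by $m$ gives $e_j=O(m^{-1/2}\log m)$. □
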